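\documentclass[twoside,11pt,leqno]{article}
\usepackage{amssymb,amsmath}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\bias}{bias}

\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newenvironment{proof}[1]{\noindent{\bf Proof of {#1}:}}{\hfill $\square$ \par\medskip}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf A short proof of the infill asymptotics for adaptive
kernel estimators of spatial intensity functions}\\[.3in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent
{\bf Abstract}\\
We give a short proof of Van Lieshout's expansions for the bias and variance
of the Abramson estimator of an intensity function on $\oR^d$. The moments of
a rescaled kernel are known exactly, and differentiating them with respect to
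the location of the kernel yields all coefficients of the bias at once.
No integration by parts or inverse function is involved. The argument needs
four derivatives of the intensity function and the kernel instead of five,
and gives the leading bias term in closed form in every dimension.\\[0.1in]
{\em Keywords \& Phrases:}
Adaptive kernel estimator; Bias; Infill asymptotics; Intensity function;
Kramers--Moyal expansion; Point process; Square root law.
}
\end{quote}

\section{Introduction}

A kernel estimator recovers the intensity function $\lambda$ of a point process
by spreading a unit mass around each observed point. Suppose that the
process $\Phi$ is seen through a non-empty bounded open window $W\subset\oR^d$
and that a point at $y$ is given the bandwidth $h/c(y)$, where $h>0$ and
$c$ is a positive weight function. The estimate at $x_0\in W$ is then
\begin{equation}\label{e:kernel}
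\sum_{y\in\Phi\cap W} f_h(y), \qquad
f_h(y) = \frac{c(y)^d}{h^d}\,\kappa\left(\frac{x_0-y}{h}\,c(y)\right),
\end{equation}
for a symmetric probability density $\kappa$. The classical estimator has
$c\equiv 1$, whereas Abramson's square root law \cite{Abra82} takes $c$
proportional to $\sqrt\lambda$.

Van Lieshout \cite{Lies19} studied the average of (\ref{e:kernel}) over $n$
independent copies of $\Phi$; see \cite{Lies20,Lies21} for the journal
publications. The central result, \cite[Theorem~3]{Lies19}, is that the square
root law reduces the bias from order $h^2$ to order $h^4$, with an explicit
coefficient, and leaves the leading term of the variance unchanged. Our purpose
is to give a simpler proof of this theorem. The other two theorems of
\cite{Lies19} will be obtained along the way.

The difficulty lies in the bias, which is given by the same integral as in density
estimation. We know of two ways to treat it. The first is to expand the
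integrand by the chain rule and to integrate the resulting derivatives of $\kappa$
by parts until the terms of order $h^2$ are seen to cancel. This is done in
\cite{Lies19} with the help of tables of integrals and, for $d=1$, by Gin\'e and
Sang \cite[Proposition~2]{GineSang10a}, who follow Novak \cite{Nova99}.
The second way, the simplest known to us so far, is to use the argument of
$\kappa$ as the variable of integration. It leads to a general formula for the
coefficients, (\ref{e:Bj}) below, which is due to Hall \cite{Hall90}, McKay
\cite{McKa93} and Jones, McKay and Hu \cite{JoneMcKaHu94}; for these works we
rely on the account in \cite[Proposition~1]{GineSang10b}. The proof given there
has two stages. The map $v\mapsto v\,c(x_0-v)$ is inverted locally to show that
some expansion holds uniformly in $x_0$. The unknown coefficients are then
identified by integrating over $x_0$ against a test function, expanding a
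second time and integrating by parts. For $d=1$, Hoffmann and Jones
\cite{HoffJone15} identify them by contour integration instead.

Our proof expands the integrand once, as in the first approach, but does not
work out the derivatives. They are taken outside the integral, and what
remains inside is a moment of a rescaled kernel. The same moments occur in
the test function calculation of \cite{GineSang10b}, and the interchange is
the device by which physicists derive the Kramers--Moyal expansion of a master
equation \cite[Chapter~VIII]{Kamp07}. Thus neither the formula nor the device is
new. Our contribution is to observe that the device proves the theorem directly,
so that the tables of the first approach and both stages of the second can be
dropped. Four derivatives of $c$ suffice, where \cite{GineSang10b} and
\cite{Lies19} ask for five. Like \cite{Lies19}, and unlike the second approach,
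we need a smooth kernel when $c$ is not constant.

The paper is arranged in three further sections. Section~\ref{S:general} states
the expansion for a general weight function and applies it to a fixed bandwidth.
Section~\ref{S:adaptive} is devoted to the square root law. The proofs are
collected in Section~\ref{S:proofs}.

\section{Infill asymptotics for general weights}
\label{S:general}

The following assumptions are in force throughout. The point processes
$\Phi_1,\Phi_2,\ldots$ are independent copies of a process with intensity
function $\lambda: W\to(0,\infty)$ and second order product density
$g(y,z)\lambda(y)\lambda(z)$, where the pair correlation function $g$ is
bounded on $W\times W$. The point $x_0\in W$ is fixed, and the weight function
satisfies $c(x_0)=1$ and $\inf_W c>0$. We study
\[
\tilde\lambda(x_0) = \frac1n\sum_{i=1}^n\ \sum_{y\in\Phi_i\cap W} f_h(y)
\]
as $h\to0$. All error terms are uniform in $n$, so one may substitute any
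sequence $h=h_n\to0$, in particular one with $nh_n^d\to\infty$ as in \cite{Lies19}.

By independence and the definitions of $\lambda$ and $g$,
\begin{eqnarray}
\label{e:mean}
\EE\tilde\lambda(x_0) & = & \int_W f_h(y)\lambda(y)\,dy, \\
\label{e:var}
n\var\tilde\lambda(x_0) & = & \int_W f_h(y)^2\lambda(y)\,dy \\
\nonumber
& + & \int_W\int_W f_h(y)f_h(z)\,(g(y,z)-1)\,\lambda(y)\lambda(z)\,dy\,dz.
\end{eqnarray}

Write $b(x,r)$ for the closed ball with centre $x$ and radius $r$. We take
$\kappa$ to be the Beta kernel with parameter $\gamma\geq0$, that is, the
probability density proportional to $(1-\|u\|^2)^\gamma$ on $b(0,1)$ and zero
elsewhere. Its restriction to $b(0,1)$ is continuous, and
$\kappa\in{\cal C}^k(\oR^d)$ when $\gamma>k$. In the usual multi-index
notation, set
\[
\mu_\beta = \int_{\oR^d} u^\beta\kappa(u)\,du, \qquad
Q(d,\gamma) = \int_{\oR^d}\kappa(u)^2\,du.
\]
The first lemma expresses the moments in terms of the Laplacian $\Delta$.
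It serves only to make constants explicit and is not used for
Theorems~\ref{T:Abramson} and~\ref{T:main}.

\begin{res}\label{L:Beta}
For every $\gamma\geq0$,
\[
\sum_{|\beta|=2}\frac{\mu_\beta}{\beta!}D^\beta = \frac{\Delta}{2(d+2\gamma+2)},
\qquad
\sum_{|\beta|=4}\frac{\mu_\beta}{\beta!}D^\beta =
\frac{\Delta^2}{8(d+2\gamma+2)(d+2\gamma+4)}.
\]
\end{res}

All three theorems rest on the next proposition, which is proved in
Section~\ref{S:proofs-general}.

\begin{prop}\label{P:expansion}
Let $k\geq1$ and $\lambda,c\in{\cal C}^k(W)$. If $\gamma>k$ or
$c\equiv1$, then, as $h\to0$,
\begin{enumerate}
\item $\EE\tilde\lambda(x_0) = \sum_{j=0}^k B_jh^j+o(h^k)$, where
\begin{equation}\label{e:Bj}
B_j = \sum_{|\beta|=j}\frac{\mu_\beta}{\beta!}\,
D^\beta\left(\frac{\lambda}{c^{\,j}}\right)(x_0).
\end{equation}
\item $\var\tilde\lambda(x_0) = \frac{\lambda(x_0)Q(d,\gamma)}{nh^d}
+O\left(\frac{1}{nh^{d-1}}\right)$.
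\end{enumerate}
\end{prop}

Because $\kappa$ is a symmetric probability density, $\mu_0=1$ and the
moments of odd order vanish. Hence, whatever the weights,
\begin{equation}\label{e:odd}
B_0=\lambda(x_0), \qquad B_j=0 \quad\mbox{for odd } j.
\end{equation}
For constant weights one recovers \cite[Theorem~1]{Lies19}.

\begin{thm}\label{T:fixed}
Let $c\equiv1$ and $\gamma\geq0$. If $\lambda\in{\cal C}^2(W)$ has second
order partial derivatives that satisfy a H\"older condition with exponent
$\alpha>0$, then, as $h\to0$,
\begin{enumerate}
\item $\bias\tilde\lambda(x_0) =
h^2\frac{\Delta\lambda(x_0)}{2(d+2\gamma+2)}+O(h^{2+\alpha})$.
\item $\var\tilde\lambda(x_0) = \frac{\lambda(x_0)Q(d,\gamma)}{nh^d}
+O\left(\frac{1}{nh^{d-1}}\right)$.
\end{enumerate}
\end{thm}

\section{Infill asymptotics for square root weights}
\label{S:adaptive}

The coefficient $B_2$ is made up of second derivatives of $\lambda/c^2$, so it
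vanishes when this ratio is constant. Accordingly, in this section we assume that
\begin{equation}\label{e:sqrt}
\inf_W\lambda>0, \qquad c(x)=\sqrt{\lambda(x)/\lambda(x_0)}.
\end{equation}
As in \cite{Lies19}, the weights are based on the true intensity function.
The results below are proved in Section~\ref{S:proofs-adaptive}. The first
one is \cite[Theorem~2]{Lies19}, without the upper bounds imposed there on
$\lambda$ and its derivatives.

\begin{thm}\label{T:Abramson}
Assume (\ref{e:sqrt}), $\lambda\in{\cal C}^2(W)$ and $\gamma>2$.
Then, as $h\to0$,
\begin{enumerate}
\item $\bias\tilde\lambda(x_0)=o(h^2)$.
\item $\var\tilde\lambda(x_0) = \frac{\lambda(x_0)Q(d,\gamma)}{nh^d}
+O\left(\frac{1}{nh^{d-1}}\right)$.
\end{enumerate}
\end{thm}

We come to the main theorem. Its conclusion is that of \cite[Theorem~3]{Lies19},
where it is assumed in addition that $\gamma>5$ and that $\lambda$ is bounded
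and of class ${\cal C}^5$ with bounded derivatives.

\begin{thm}\label{T:main}
Assume (\ref{e:sqrt}), $\lambda\in{\cal C}^4(W)$ and $\gamma>4$. For
$u\in\oR^d$ put $g_u(v)=v^{d+2}\kappa(vu)$, and let $c_j=D^jc(x_0)(u,\dots,u)$
be the $j$-th derivative of $t\mapsto c(x_0+tu)$ at zero. Then, as $h\to0$,
\begin{enumerate}
\item $\bias\tilde\lambda(x_0)=\lambda(x_0)h^4\int_{\oR^d}A(u;x_0)\,du+o(h^4)$,
where
\[
A(u;x_0) = \frac{g_u'(1)}{24}\,c_4
+\frac{g_u''(1)}{2}\left\{\frac{c_1c_3}{3}+\frac{c_2^2}{4}\right\}
+\frac{g_u'''(1)}{4}\,c_1^2c_2
+\frac{g_u^{(4)}(1)}{24}\,c_1^4.
\]
\item $\var\tilde\lambda(x_0) = \frac{\lambda(x_0)Q(d,\gamma)}{nh^d}
+O\left(\frac{1}{nh^{d-1}}\right)$.
\end{enumerate}
\end{thm}

The proof also evaluates the integral, in agreement with the formula known
for densities \cite[Corollary~1]{GineSang10b}.

\begin{prop}\label{P:closed}
Under the assumptions of Theorem~\ref{T:main}, in any dimension $d$,
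\[
\lambda(x_0)\int_{\oR^d}A(u;x_0)\,du = B_4 =
\frac{\lambda(x_0)^2\,\Delta^2(1/\lambda)(x_0)}{8(d+2\gamma+2)(d+2\gamma+4)}.
\]
\end{prop}

Writing out the derivatives for $d=1$ and $d=2$ gives
\cite[Propositions~3 and~4]{Lies19}. For instance, the constants $C_4$ and
$C_2$ in the planar case are the values at $x_0$ of
$(D_{1111}+D_{2222})c^{-2}/24$ and $D_{1122}c^{-2}/4$. Finally, balancing the
squared bias against the variance gives the bandwidth of
\cite[Corollary~2]{Lies19}.

\begin{cor}\label{C:optimal}
Under the assumptions of Theorem~\ref{T:main}, the mean squared error is
\[
\mse\tilde\lambda(x_0) = B_4^2h^8+\frac{\lambda(x_0)Q(d,\gamma)}{nh^d}
+o(h^8)+O\left(\frac{1}{nh^{d-1}}\right).
\]
If $B_4\neq0$, the sum of the first two terms is smallest at
\[
h_n^*(x_0) = \left(\frac{d\,\lambda(x_0)Q(d,\gamma)}{8nB_4^2}\right)^{1/(d+8)}.
\]
\end{cor}

\section{Proofs}
\label{S:proofs}

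\subsection{Moments of the Beta kernel}

\begin{proof}{Lemma~\ref{L:Beta}}
Let $Z$ be a random vector with density $\kappa$. For even $j$ and $t\in\oR^d$,
the multinomial theorem and rotation invariance give the polynomial identity
\[
\sum_{|\beta|=j}\frac{\mu_\beta}{\beta!}\,t^\beta
= \frac{\EE (t^TZ)^j}{j!}
= \frac{\EE Z_1^j}{j!}\,(t_1^2+\cdots+t_d^2)^{j/2},
\]
in which we may replace $t_i$ by $D_i$. The density of $Z_1$ is proportional to
$(1-s^2)^{\gamma+(d-1)/2}$ on $(-1,1)$, so $Z_1^2$ is Beta distributed with
parameters $1/2$ and $\gamma+(d+1)/2$. Its first two moments are
$\EE Z_1^2=1/(d+2\gamma+2)$ and $\EE Z_1^4=3/((d+2\gamma+2)(d+2\gamma+4))$.
\end{proof}

\subsection{Proofs of the expansions: general and constant weights}
\label{S:proofs-general}

\begin{proof}{Proposition~\ref{P:expansion}}
Put
\[
G(x,u) = \lambda(x)\,c(x)^d\,\kappa(c(x)u), \qquad x\in W,\ u\in\oR^d,
\]
and note that $G(x,u)=0$ for $u$ outside the compact ball $K=b(0,1/\inf_W c)$.
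Derivatives of $G$ are always taken with respect to $x$. Those of order at
most $k$ are continuous on $W\times K$. If $\gamma>k$, this holds because
$\lambda$, $c$ and $\kappa$ are of class ${\cal C}^k$. If $c\equiv1$, it holds
because $G(x,u)=\lambda(x)\kappa(u)$ and $K=b(0,1)$. Fix a closed ball
$U\subset W$ centred at $x_0$ and let $h$ be so small that $x_0+hK\subset U$.

For 1., substitute $y=x_0+hu$ in (\ref{e:mean}). As $\kappa$ is symmetric,
\begin{equation}\label{e:meanG}
\EE\tilde\lambda(x_0) = \int_K G(x_0+hu,u)\,du.
\end{equation}
By Taylor's theorem in the first argument,
\begin{equation}\label{e:Taylor}
G(x_0+hu,u) = \sum_{j=0}^k T_j(u)h^j+r(h,u), \qquad
T_j(u) = \sum_{|\beta|=j}\frac{u^\beta}{\beta!}D^\beta G(x_0,u),
\end{equation}
where, for some $\theta=\theta(h,u)\in(0,1)$,
\begin{equation}\label{e:rest}
r(h,u) = h^k\sum_{|\beta|=k}\frac{u^\beta}{\beta!}
\left\{D^\beta G(x_0+\theta hu,u)-D^\beta G(x_0,u)\right\}.
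\end{equation}
Each $D^\beta G$ is uniformly continuous on $U\times K$, so $r(h,u)=o(h^k)$
uniformly in $u\in K$.

It remains to integrate $T_j$. For fixed $x\in W$, the linear substitution
$z=c(x)u$ gives
\[
\int_K u^\beta G(x,u)\,du = \mu_\beta\,\frac{\lambda(x)}{c(x)^{|\beta|}}.
\]
Apply $D^\beta$ to both sides at $x=x_0$. On the left we may differentiate under
the integral sign, since $K$ is compact and the derivatives of $G$ are continuous
on $W\times K$. Dividing by $\beta!$ and summing over $|\beta|=j$, we get
\begin{equation}\label{e:key}
\int_K T_j(u)\,du = B_j, \qquad j=0,\dots,k.
\end{equation}
Together with (\ref{e:meanG}) and (\ref{e:Taylor}), this proves 1.

For 2., the function $H(x,u)=G(x,u)^2/\lambda(x)$ has a bounded $x$-gradient on
$U\times K$, and $H(x_0,u)=\lambda(x_0)\kappa(u)^2$. By the substitution
$y=x_0+hu$ and the mean value theorem, the first term in (\ref{e:var}) is
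\[
h^{-d}\int_K H(x_0+hu,u)\,du = h^{-d}\left\{\lambda(x_0)Q(d,\gamma)+O(h)\right\}.
\]
As $f_h\geq0$, the modulus of the second term is at most
$\sup|g-1|\,(\EE\tilde\lambda(x_0))^2$. This is $O(1)$ by part 1., hence
$O(h^{1-d})$. Now divide by $n$.
\end{proof}

\begin{proof}{Theorem~\ref{T:fixed}}
Use Proposition~\ref{P:expansion} with $k=2$, together with (\ref{e:odd}) and
the value of $B_2$ given by Lemma~\ref{L:Beta}. Here
$D^\beta G(x,u)=\kappa(u)D^\beta\lambda(x)$, so by the H\"older condition the
remainder (\ref{e:rest}) is $O(h^{2+\alpha})$ uniformly in $u\in K$.
\end{proof}

\subsection{Proofs of the expansions: square root weights}
\label{S:proofs-adaptive}

\begin{proof}{Theorems~\ref{T:Abramson} and~\ref{T:main}}
By (\ref{e:sqrt}), $c$ is as smooth as $\lambda$, $c(x_0)=1$ and $\inf_W c>0$.
So Proposition~\ref{P:expansion} applies, with $k=2$ and $k=4$ respectively, and
gives the variance. Since $\lambda/c^2$ is constant, $B_2=0$. In view of
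(\ref{e:odd}), the bias is $o(h^2)$ for $k=2$ and $B_4h^4+o(h^4)$ for $k=4$.

To write $B_4$ in the stated form, note that $G(x,u)=\lambda(x_0)g_u(c(x))$.
Thus $T_4(u)/\lambda(x_0)$ is the fourth Taylor coefficient of
$t\mapsto g_u(c(x_0+tu))$ at zero, which by the chain rule is
\[
\frac{1}{24}\left\{g_u'(1)\,c_4+g_u''(1)\,(4c_1c_3+3c_2^2)
+6g_u'''(1)\,c_1^2c_2+g_u^{(4)}(1)\,c_1^4\right\} = A(u;x_0).
\]
As $T_4$ vanishes outside $K$, (\ref{e:key}) yields
$B_4=\lambda(x_0)\int_{\oR^d}A(u;x_0)\,du$.
\end{proof}

\begin{proof}{Proposition~\ref{P:closed}}
The first equality has just been shown. For the second, insert
$\lambda/c^4=\lambda(x_0)^2/\lambda$ in (\ref{e:Bj}) and use Lemma~\ref{L:Beta}.
\end{proof}

\begin{proof}{Corollary~\ref{C:optimal}}
Add the square of the bias $B_4h^4+o(h^4)$ to the variance. The sum of the two
leading terms is strictly convex in $h>0$, and its derivative is zero when
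$8nB_4^2h^{d+8}=d\,\lambda(x_0)Q(d,\gamma)$.
\end{proof}

\end{document}
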